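\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Uniqueness and Exponential Multiplicity of Mean Field Equilibria in Habit Formation Games with a Consumption Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Zhang obtained a unique mean field equilibrium for a relative investment-consumption game with habit formation and exponential utility in which consumption may be negative. They left open the games with nonnegative consumption and with an addictive habit constraint. We work in their setting, with finitely many types, independent stocks and deterministic benchmarks, and require each agent to consume at least a fraction $\rho\in[0,1]$ of her habit benchmark. An equilibrium always exists. It is unique in both open cases, $\rho=0$ and $\rho=1$. Uniqueness for all populations holds at no intermediate value of $\rho$. For every $\rho\in(0,1)$ and every common competition weight $\theta\in(0,1)$, we construct games with two types and at least three equilibria, and games with $2r+3$ types and at least $2^r$ equilibria. These examples use long horizons and suitably chosen initial wealth. When the type frequencies converge at rate $n^{-1/2}$, every equilibrium gives an $O(n^{-1/2})$-Nash equilibrium of the $n$-agent game in which agents choose investment and consumption in excess of the floor.
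\end{abstract}

\section{Introduction}
Investors judge their results partly by those of their peers. Portfolio games with this feature are studied in \cite{ET} and \cite{LZa}, and consumption is included in \cite{LS}. Under external habit formation, as in \cite{Abel}, the standard of comparison is the past consumption of the population. The mean field approach of \cite{HMC} and \cite{LL} was applied to such preferences by \cite{BWY} and \cite{LZ}.

Exponential utility is tractable in these games largely because consumption is allowed to take any real value. In \cite{LZ}, this makes the best response affine and the consistency condition linear, and their Proposition 3.3 gives a unique equilibrium for every population and horizon. Equilibrium consumption, however, is Gaussian within each type, so it is negative with positive probability. Section 6 of that paper asks what happens when consumption must be nonnegative, or must stay above the external habit.

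In this paper, we determine how far the uniqueness result extends to such constraints. An agent with competition weight $\theta\in(0,1]$ compares her consumption $C_t$ with $\theta Z_t$, where $Z$ is the average habit. We impose
\[
C_t\ge \rho\,\theta Z_t,\qquad \rho\in[0,1].
\]
The endpoints $\rho=0$ and $\rho=1$ are the two open problems. Intermediate values describe partial addiction. Floors of this kind, based on an agent's own habit, are studied in \cite{ABY}.

The closest works are \cite{LZ} and \cite{BWY}. The latter treats the constraint with $\rho=1$ for power utility, with a single type in the limit and no wealth benchmark. Its consistency condition is again linear. Among more recent works, \cite{Sekine} studies market clearing with exponential utility and habit formation, and \cite{CJ} prove existence under weak interaction in a heterogeneous game with costly revisions of relative consumption. To our knowledge, the constrained game considered here has not been solved. Multiple equilibria are well known in other mean field games; see \cite{BF}. Here the utilities and the form of the interaction are prescribed, the benchmarks are scalar averages, and the same population has a unique equilibrium when the floor is either lowered to zero or raised to the full benchmark.

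Our contributions are as follows. First, we prove existence for all parameters, and uniqueness under an explicit condition which always holds if $\rho\in\{0,1\}$ or if the mean competition weight $\bar\theta$ equals one (Theorem \ref{thm:unique}). Second, and mainly, we show that for every other pair $(\rho,\bar\theta)$ two types suffice for multiplicity, and the number of equilibria can be exponential in the number of types (Theorem \ref{thm:many}). Thus uniqueness holds for all populations, horizons and initial wealths if and only if
\[
\rho(1-\rho)(1-\bar\theta)=0.
\]
In particular, an arbitrarily small positive floor can destroy uniqueness under arbitrarily weak competition, provided the horizon is long. Third, under the usual assumption on type frequencies, each equilibrium is an approximate Nash equilibrium of the finite game, uniformly over square integrable deviations (Theorem \ref{thm:nash}).

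Two ideas are borrowed. The individual problem is solved by the martingale method of \cite{KLS} and \cite{CH}, and the description of constrained consumption as an option goes back to the latter paper. The exponential count comes from composing tent maps built from positive parts, as in the depth lower bounds of \cite{Tel}. Our task is to make a population of investors carry out this composition in equilibrium.

Section \ref{sec:model} describes the $n$-agent game. Section \ref{sec:mfg} proves existence and uniqueness for the mean field game, and Section \ref{sec:many} constructs the examples. Section \ref{sec:nash} returns to the finite game, and Section \ref{sec:end} concludes. A limit lemma is proved in the Appendix.

\section{Problem Formulation}\label{sec:model}
The market and preferences are those of \cite{LZ}. Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions and carrying an $n$-dimensional $\mathbb F$-Brownian motion $(W^1,\dots,W^n)$. There are $K$ types
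\[
o_k=(\mu_k,\sigma_k,\beta_k,\theta_k)\in(0,\infty)^3\times(0,1],
\]
and $k(i)$ is the type of agent $i$. The initial wealth $x_0>0$, initial habit $z_0>0$ and habit intensity $\delta>0$ are common. The interest rate is zero. Agent $i$ holds the amount $\Pi^i$ in her own stock and consumes at rate $C^i$. Her wealth and the average habit evolve according to
\begin{align}
dX^i_t&=\Pi^i_t\big(\mu_{k(i)}dt+\sigma_{k(i)}dW^i_t\big)-C^i_tdt,& X^i_0&=x_0,\label{eq:wealth}\\
d\overline Z^n_t&=\delta\Big(\frac1n\sum_{j=1}^nC^j_t-\overline Z^n_t\Big)dt,&\overline Z^n_0&=z_0.\label{eq:habit}
\end{align}
With $U_k(y)=-e^{-y/\beta_k}$ and $\overline X^n_T=\frac1n\sum_jX^j_T$, she maximizes
\[
J_i=\E\Big[\int_0^TU_{k(i)}\big(C^i_t-\theta_{k(i)}\overline Z^n_t\big)dt+U_{k(i)}\big(X^i_T-\theta_{k(i)}\overline X^n_T\big)\Big]\in[-\infty,0).
\]

\begin{definition}[Admissible controls]\label{def:adm}
Fix $\rho\in[0,1]$. An admissible control of agent $i$ is an $\mathbb F$-progressively measurable pair $(\Pi^i,D^i)$ with $D^i\ge0$ and $\E\int_0^T(|\Pi^i_t|^2+|D^i_t|^2)dt<\infty$. Her consumption is
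\[
C^i_t=\rho\theta_{k(i)}\overline Z^n_t+D^i_t.
\]
\end{definition}

\begin{remark}
For any admissible profile, \eqref{eq:habit} is a linear equation with a unique solution. Taking the excess $D^i$ as the control keeps every agent above her floor when another agent deviates. For $\rho=0$, the control is consumption itself. As in the exponential model of \cite{LZ}, wealth may be negative.
\end{remark}

\begin{assumption}\label{ass}
There are $F_1,\dots,F_K>0$ with sum one such that the fraction of agents of type $k$ is $F_k+O(n^{-1/2})$ as $n\to\infty$.
\end{assumption}
The rate is used only in Section \ref{sec:nash}. Throughout, we write
\[
\bar\theta=\sum_kF_k\theta_k,\quad \varphi_k=(1-\rho)\theta_k,\quad \bar\varphi=(1-\rho)\bar\theta,\quad
\nu_k=\frac{\beta_k\mu_k}{\sigma_k},\quad \eta_k=\frac{\beta_k\mu_k^2}{2\sigma_k^2}.
\]
Every pair $(\eta_k,\nu_k)\in(0,\infty)^2$ arises from a type: take $\beta_k=\nu_k^2/(2\eta_k)$ and $\mu_k/\sigma_k=2\eta_k/\nu_k$.

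Let $G$ be a standard normal variable with distribution function $\Phi$, and put
\[
B(y,v)=\E(y+vG)^+,\qquad y\in\R,\ v\ge0.
\]
This function is nondecreasing and $1$-Lipschitz in $y$, and $0\le B(y,v)-y^+\le v$. For $v>0$, it equals $y\Phi(y/v)+v\Phi'(y/v)$, and $\partial_yB=\Phi(y/v)$.

\section{Mean Field Games}\label{sec:mfg}
Given deterministic benchmarks $Z\in C([0,T];\R)$ and $\overline X\in\R$, a representative agent of type $k$ maximizes
\begin{equation}\label{eq:problem}
\E\Big[\int_0^TU_k(C_t-\theta_kZ_t)dt+U_k(X_T-\theta_k\overline X)\Big]
\end{equation}
over square integrable progressively measurable $(\Pi,C)$ with $C_t\ge\rho\theta_kZ_t$. Her wealth follows \eqref{eq:wealth}, driven by a Brownian motion $W$.

\begin{definition}[Mean field equilibrium]
A mean field equilibrium consists of benchmarks $(Z,\overline X)$ and optimal controls $(\Pi^k,C^k)$ for \eqref{eq:problem}, with wealth processes $X^k$, such that
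\[
Z_t=z_0e^{-\delta t}+\int_0^t\delta e^{\delta(s-t)}\sum_kF_k\E[C^k_s]\,ds,\qquad \overline X=\sum_kF_k\E[X^k_T].
\]
\end{definition}
The controls determine the benchmarks. By the next lemma, the benchmarks also determine the controls, so equilibria can be counted by either.

\subsection{The Best Response}
We fix a type and omit its index. Let $\cE_t=\exp(-\frac\mu\sigma W_t-\frac{\mu^2}{2\sigma^2}t)$ and $d\mathbb Q=\cE_Td\mathbb P$. Then $W^{\mathbb Q}_t=W_t+\frac\mu\sigma t$ is a $\mathbb Q$-Brownian motion. For square integrable $\Pi$, the Cauchy--Schwarz inequality gives $\E^{\mathbb Q}(\int_0^T\Pi_t^2dt)^{1/2}<\infty$, so $\int\Pi\,dW^{\mathbb Q}$ is a $\mathbb Q$-martingale. Hence every square integrable pair $(\Pi,C)$ satisfies
\begin{equation}\label{eq:budget}
\E\Big[\int_0^T\cE_tC_tdt+\cE_TX_T\Big]=x_0.
\end{equation}

\begin{lemma}\label{lem:best}
Put $L=\rho\int_0^TZ_tdt+\overline X$. Let $c$ be the unique real solution of
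\begin{equation}\label{eq:c}
\int_0^TB(\varphi Z_t+c-\eta t,\nu\sqrt t)\,dt+c-\eta T=x_0-\theta L,
\end{equation}
and let $\zeta_t=c+\eta t+\nu W_t$. The unique optimal control in \eqref{eq:problem} is
\begin{equation}\label{eq:control}
C^*_t=\rho\theta Z_t+(\varphi Z_t+\zeta_t)^+,\qquad
\Pi^*_t=\frac{\beta\mu}{\sigma^2}\Big(1+\int_t^Tp(t,u)du\Big),
\end{equation}
where
\[
p(t,u)=\Phi\Big(\frac{\varphi Z_u+\zeta_t-\eta(u-t)}{\nu\sqrt{u-t}}\Big).
\]
Its terminal wealth is $X^*_T=\theta\overline X+\zeta_T$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:c} is a continuous, strictly increasing function of $c$ with range $\R$. The control \eqref{eq:control} is admissible. Since $\zeta_t=c-\eta t+\nu W_t^{\mathbb Q}$, It\^o's formula for the $\mathbb Q$-martingale $t\mapsto B(\varphi Z_u+\zeta_t-\eta(u-t),\nu\sqrt{u-t})$ gives
\[
(\varphi Z_u+\zeta_u)^+=B(\varphi Z_u+c-\eta u,\nu\sqrt u)+\nu\int_0^up(t,u)dW^{\mathbb Q}_t.
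\]
Integrate in $u$ and use the stochastic Fubini theorem, which applies because $p$ is bounded. Together with \eqref{eq:c}, this yields
\[
X^*_T=x_0+\int_0^T\sigma\Pi^*_tdW^{\mathbb Q}_t-\int_0^TC_t^*dt=\theta\overline X+\zeta_T.
\]

Set $\chi=e^{-c/\beta}/\beta$, so that $U'(\zeta_t)=\chi\cE_t$. The strictly concave function $y\mapsto U(y)-\chi\cE_ty$ is maximized over $\R$ at $\zeta_t$. Over $y\ge-\varphi Z_t$, it is maximized at $\max\{\zeta_t,-\varphi Z_t\}=C^*_t-\theta Z_t$. The candidate has finite utility, so these pointwise inequalities and \eqref{eq:budget} prove its optimality. Any other optimizer has the same $C$ and $X_T$. It then has the same martingale $\int\Pi\,dW^{\mathbb Q}$, and hence the same $\Pi$.
\end{proof}

\subsection{Existence and Uniqueness}
By Lemma \ref{lem:best}, equilibria correspond bijectively, through $\overline X=L-\rho\int_0^TZ_tdt$, to the solutions $(L,c,Z)\in\R\times\R^K\times C([0,T];\R)$ of
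\begin{gather}
\dot Z_t=-\delta(1-\rho\bar\theta)Z_t+\delta\sum_kF_kB(\varphi_kZ_t+c_k+\eta_kt,\nu_k\sqrt t),\qquad Z_0=z_0,\label{eq:A}\\
\int_0^TB(\varphi_kZ_t+c_k-\eta_kt,\nu_k\sqrt t)\,dt+c_k-\eta_kT=x_0-\theta_kL,\qquad 1\le k\le K,\label{eq:B}\\
(1-\bar\theta)\Big(L-\rho\int_0^TZ_tdt\Big)-\sum_kF_k(c_k+\eta_kT)=0.\label{eq:C}
\end{gather}

\begin{theorem}\label{thm:unique}
For every $\rho\in[0,1]$, a mean field equilibrium exists. It is unique if $K=1$ or if
\begin{equation}\label{eq:criterion}
\rho(1-\rho)\bar\theta\,T\big(1-e^{-\delta(1-\bar\theta)T}\big)<1-\bar\theta+\frac1{e^{\delta T}-1}.
\end{equation}
In particular, it is unique whenever $\rho=0$, $\rho=1$ or $\bar\theta=1$.
\end{theorem}

The proof rests on two lemmas, which reduce the system to one equation in $L$.

\begin{lemma}\label{lem:comp}
Let $(L,c,Z)$ and $(\tilde L,\tilde c,\tilde Z)$ solve \eqref{eq:A}--\eqref{eq:B}, with $\tilde L\le L$. Put
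\[
z=\tilde Z-Z,\qquad M=\max_{[0,T]}z\ge0,\qquad \Delta_k=\tilde c_k-c_k,\qquad S=\sum_kF_k\Delta_k.
\]
Then
\begin{gather}
\Delta_k\ge-\varphi_kM,\qquad S\ge\Big(1-\bar\theta+\frac1{e^{\delta T}-1}\Big)M,\label{eq:upper}\\
(1-\bar\theta)z(t)\ge-\bar\varphi M\big(1-e^{-\delta(1-\bar\theta)t}\big).\label{eq:lower}
\end{gather}
If $S=0$, the two triples coincide.
\end{lemma}
\begin{proof}
If $\Delta_k<-\varphi_kM$, then $\Delta_k<0$ and $\varphi_kz+\Delta_k<0$. The left side of \eqref{eq:B} would be strictly smaller for the second triple, contrary to $\tilde L\le L$. This proves the first inequality.

Subtracting the equations \eqref{eq:A} gives measurable $P_k(t)\in[0,1]$ such that
\begin{equation}\label{eq:z}
\dot z/\delta=-(1-\rho\bar\theta)z+\sum_kF_kP_k(\varphi_kz+\Delta_k),\qquad z(0)=0.
\end{equation}
Now $\varphi_kz+\Delta_k=(\varphi_kM+\Delta_k)-\varphi_k(M-z)$ is a difference of two nonnegative numbers. Therefore
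\[
-\varphi_k(M-z)\le P_k(\varphi_kz+\Delta_k)\le\varphi_kM+\Delta_k.
\]
Write $S_0=S-(1-\bar\theta)M$. Since $1-\rho\bar\theta=1-\bar\theta+\bar\varphi\le1$, we obtain
\[
-(1-\bar\theta)z-\bar\varphi M\le\dot z/\delta\le M-z+S_0.
\]
The left inequality integrates to \eqref{eq:lower}. The right one gives $z(t)\le(M+S_0)(1-e^{-\delta t})$. If $M>0$, it follows that $M\le(M+S_0)(1-e^{-\delta T})$, which is the second inequality in \eqref{eq:upper}. If $M=0$, that inequality follows from $\Delta_k\ge0$.

Finally, $S=0$ forces $M=0$ and then $\Delta_k=0$ for all $k$. Equations \eqref{eq:A} and \eqref{eq:B} give $\tilde Z=Z$ and $\tilde L=L$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For each $L\in\R$, the system \eqref{eq:A}--\eqref{eq:B} has a unique solution $(c^L,Z^L)$, and it is continuous in $L$. Let $\Xi(L)$ be the left side of \eqref{eq:C} at this solution. Then $\Xi(L)\to\pm\infty$ as $L\to\pm\infty$.
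\end{lemma}
\begin{proof}
For $c\in\R^K$, the Lipschitz equation \eqref{eq:A} has a unique solution $Z[c]$. It is positive, and it is continuous and nondecreasing in $c$. Let $\Gamma(c)\in\R^K$ be the solution of \eqref{eq:B} with $Z=Z[c]$. The map $\Gamma$ is continuous and order reversing, and $\Gamma_k\le\bar c_k:=x_0-\theta_kL+\eta_kT$. It maps the box $[\Gamma(\bar c),\bar c]$ into itself, so Brouwer's theorem gives a solution.

Applying Lemma \ref{lem:comp} to two solutions in both orders gives $S=0$, which proves uniqueness. The box is locally bounded in $L$, and limits of solutions are solutions. This gives continuity.

As $L\to+\infty$, every $c^L_k$ tends to $-\infty$, and eventually $0<Z^L\le Z[0]$. Hence $\Xi(L)\to+\infty$. For $L\to-\infty$, apply Lemma \ref{lem:comp} to the solutions at $0$ and at $L$. Suppose that $S\ge0$ stays bounded along a sequence. By \eqref{eq:upper}, $M$ is bounded and all $\Delta_k$ are bounded below, hence also above. The left side of \eqref{eq:B} is then bounded, while its right side tends to $+\infty$. Thus $S\to+\infty$, and $\Xi(L)\to-\infty$.
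\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By Lemma \ref{lem:scalar}, $\Xi$ has a zero, so an equilibrium exists. Suppose that there are two distinct equilibria, ordered so that $\tilde L\le L$. Lemma \ref{lem:comp} gives $S>0$, and \eqref{eq:C} gives
\begin{equation}\label{eq:contr}
0\ge(1-\bar\theta)(\tilde L-L)=S+\rho(1-\bar\theta)\int_0^Tz(t)dt.
\end{equation}
If $K=1$, then $\Delta_1=S>0$ and \eqref{eq:z} implies $z\ge0$, contradicting \eqref{eq:contr}. In general, \eqref{eq:lower} shows that the right side of \eqref{eq:contr} is at least
\[
S-\rho\bar\varphi T\big(1-e^{-\delta(1-\bar\theta)T}\big)M.
\]
Under \eqref{eq:criterion}, this is positive by \eqref{eq:upper} and $S>0$.
\end{proof}

\section{Multiplicity of Mean Field Equilibria}\label{sec:many}
The following is the main result of the paper.

\begin{theorem}\label{thm:many}
Fix $\rho,\theta\in(0,1)$ and $\delta,z_0>0$. For each of the following statements there are a horizon $T$, a population with all $\theta_k=\theta$, and a nonempty open interval of initial wealths $x_0>0$ for which it holds.
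\begin{enumerate}
\item[(i)] There are two types and at least three mean field equilibria.
\item[(ii)] For a prescribed integer $r\ge1$, there are $2r+3$ types and at least $2^r$ mean field equilibria.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:unique}, it gives the exact range of unconditional uniqueness.

\begin{corollary}
Fix $\rho\in[0,1]$, $\bar\theta\in(0,1]$ and $\delta,z_0>0$. The equilibrium is unique for all $T,x_0>0$ and all populations with finitely many types and mean competition weight $\bar\theta$ if and only if $\rho(1-\rho)(1-\bar\theta)=0$.
\end{corollary}

\subsection{A Long Horizon Limit}
In this section, $\rho,\theta\in(0,1)$ and $\delta>0$ are fixed, $\theta_k=\theta$, and
\[
\varphi=(1-\rho)\theta,\qquad \kappa=\frac{\varphi}{1-\rho\theta}\in(0,1).
\]
Equations \eqref{eq:A}--\eqref{eq:B} now depend on $(x_0,L)$ only through $h=\theta L-x_0$. At their solution, define
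\[
\Psi(h)=\rho\theta\int_0^TZ_tdt+\frac\theta{1-\theta}\sum_kF_k(c_k+\eta_kT)-h.
\]
This function does not depend on $x_0$, and $\Xi(L)=\frac{1-\theta}\theta(x_0-\Psi(h))$. Thus equilibria correspond bijectively to the roots of
\begin{equation}\label{eq:root}
\Psi(h)=x_0.
\end{equation}
By Lemma \ref{lem:scalar}, $\Psi$ is continuous and tends to $\mp\infty$ as $h\to\pm\infty$. Multiplying $x_0$, $z_0$ and all $\beta_k$ by a common positive factor multiplies the solutions of \eqref{eq:A}--\eqref{eq:C} by that factor. We are therefore free to choose $z_0$ in the construction.

A \emph{design} is a finite family $(w_k,a_k,b_k)$ with $w_k>0$, $a_k>0$, $b_k\ge0$ and $\sum_kw_k=\kappa$. For $\varepsilon>0$, it defines a game by
\begin{equation}\label{eq:scaling}
T=e^{1/(2\varepsilon^2)},\qquad z_0=\varepsilon,\qquad F_k=\frac{w_k}\kappa,\qquad \eta_k=\frac{a_k}T,\qquad \nu_k=\frac{\varepsilon(b_k+\varepsilon)}{\sqrt T}.
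\end{equation}
Let $\Psi_\varepsilon$ be the corresponding function $\Psi$. The limits of $\varphi Z_{T\tau}$ and $-c_k$ are described by the following system for $Y\in C([0,1];\R)$ and $m\in\R^K$:
\begin{align}
Y(\tau)&=\sum_kw_k\big(Y(\tau)+a_k\tau-m_k\big)^+,\label{eq:Y}\\
m_k&=\max\Big\{h-a_k,\ \max_{0\le\tau\le1}\big(Y(\tau)-a_k\tau+b_k\sqrt\tau\big)\Big\}.\label{eq:m}
\end{align}

\begin{lemma}\label{lem:limit}
For every design and every $h\in\R$, the system \eqref{eq:Y}--\eqref{eq:m} has a unique solution. With $I(h)=\int_0^1Y(\tau)d\tau$,
\[
\lim_{\varepsilon\downarrow0}\frac{\Psi_\varepsilon(h)}T=\frac\rho{1-\rho}I(h).
\]
\end{lemma}
The proof is in Appendix \ref{app}. It remains to find designs for which $I$ oscillates. We will verify \eqref{eq:Y} with the next lemma.

\begin{lemma}\label{lem:broken}
Let $0\le\tau_1<\dots<\tau_J\le\tau_{J+1}=1$. Let $Y$ be continuous, zero on $[0,\tau_1]$, and of slope $s_k\ge0$ on $(\tau_k,\tau_{k+1})$, where
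\begin{equation}\label{eq:slopes}
\Big(1-\sum_{i\le k}w_i\Big)s_k=\sum_{i\le k}w_ia_i,\qquad 1\le k\le J.
\end{equation}
If $m_k=Y(\tau_k)+a_k\tau_k$, then $Y(\tau)=\sum_{k\le J}w_k(Y(\tau)+a_k\tau-m_k)^+$ on $[0,1]$.
\end{lemma}
\begin{proof}
The function $Y(\tau)+a_k\tau-m_k$ is strictly increasing and vanishes at $\tau_k$. Both sides of the claimed identity therefore vanish on $[0,\tau_1]$. By \eqref{eq:slopes}, they have the same slope on every later interval.
\end{proof}

\subsection{Two Types}
\begin{proof}[Proof of Theorem \ref{thm:many}(i)]
Let $w=\kappa/2<1/2$, and take
\[
(w_1,a_1,b_1)=(w,\,1-w,\,2-3w),\qquad (w_2,a_2,b_2)=(w,\,\tfrac14,\,0).
\]
Put $p=w(w+\frac14)/(1-2w)$. For small $x\ge0$, define
\[
\tau_1=1-w+px,\qquad \tau_2=1-x,\qquad Y(\tau)=w(\tau-\tau_1)^++p(\tau-\tau_2)^+.
\]
The slopes $w$ and $w+p$ satisfy \eqref{eq:slopes}. Hence \eqref{eq:Y} holds with $m_1=(1-w)\tau_1$ and $m_2=Y(\tau_2)+\tau_2/4$. We claim that \eqref{eq:m} holds with
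\[
h=h(x):=m_2+\tfrac14=w^2+\tfrac12-\big(w(1+p)+\tfrac14\big)x.
\]
At $x=0$, we have $m_2=w^2+\frac14>\max Y$ and $h-a_1=w^2+w-\frac12<\frac14<m_1$. These inequalities persist for small $x$. In particular, \eqref{eq:m} holds for type 2.

For type 1, the function $Y(\tau)-a_1\tau+b_1\sqrt\tau$ has slope at least $w-a_1+b_1/2=w/2$ on $[\tau_1,1]$. Its value at $1$ is $(1-w)^2+(1-w)px=m_1$. On $[0,\tau_1]$, it is at most
\[
\frac{b_1^2}{4a_1}=\frac{(1-3w/2)^2}{1-w}\le(1-w)^2\le m_1,
\]
where the first inequality is equivalent to $w\le3/4$. This proves the claim.

Consequently, $I(h(x))=\frac w2(w-px)^2+\frac p2x^2$, whose derivative at $0$ is $-w^2p<0$. Fix a small $x>0$. Then $h(x)<h(0)$ and $0<I(h(x))<I(h(0))$. Lemma \ref{lem:limit} gives $0<\Psi_\varepsilon(h(x))<\Psi_\varepsilon(h(0))$ for small $\varepsilon$. For every $x_0$ strictly between these two values, \eqref{eq:root} has a root in each of $(-\infty,h(x))$, $(h(x),h(0))$ and $(h(0),\infty)$.
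\end{proof}

\begin{remark}
The number $-h$ is the wealth left after paying for the floor and the terminal benchmark. When it rises, type 2 consumes more just before the horizon and raises the habit there. Type 1 provides for this by consuming less over a longer period, and the accumulated habit falls. The floor becomes cheaper, which leaves everyone with more wealth. This feedback needs $\rho>0$, so that the floor has a cost, and $\rho<1$, so that excess consumption responds to the habit.
\end{remark}

\subsection{Exponentially Many Equilibria}
We now arrange a chain of types. Each responds to the time at which a later type leaves its floor, and each pair of types applies a tent map to that time.

\begin{proof}[Proof of Theorem \ref{thm:many}(ii)]
Let $N=2r+1$, and index the types by $0,1,\dots,N+1$. For $1\le k<N$, let $j(k)$ be the smallest odd integer larger than $k$.

\medskip\noindent\textbf{Step 1: the parameters $a_k$ and $w_k$.}
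For $d\in(0,1/2)$, set $d_0=1$, $d_1=d$ and $d_{k+1}=d_k^4$ for $1\le k<N$. For $0\le k\le N$, put
\[
t_k=1-d_k,\qquad s_k=\sum_{i=0}^kd_i,\qquad e_k=\sum_{i=0}^kd_it_i.
\]
Take $a_0=1/d$, $a_N=2$, and
\begin{equation}\label{eq:a}
a_k=\frac{s_kt_k+s_jt_j+e_{j-1}-e_k}{t_j-t_k},\qquad 1\le k<N,\quad j=j(k).
\end{equation}
For $0\le k\le N$, define
\[
g_k=\frac{d_k}{a_k+s_k},\qquad w_k=g_k\prod_{i<k}(1-g_i),\qquad m_k^*=(a_k+s_k)t_k-e_k.
\]
Let $d\downarrow0$ with $N$ fixed. Then $s_k\to1$, $e_k\to0$, $g_k\to0$ and $m_N^*\to3$. For $1\le k<N$, we also have $a_kd_k\to2$ and $g_k/d_k^2\to1/2$. We may thus fix $d$ such that
\begin{equation}\label{eq:small}
\begin{gathered}
\sum_{k=0}^Ng_k<\min\{\kappa,\tfrac12\},\qquad s_N<2,\qquad 0<m_N^*<4,\\
a_k>6\quad(0\le k<N),\qquad g_kd_k\ge8d_{k+1}\quad(1\le k<N).
\end{gathered}
\end{equation}
Take $b_0=b_N=0$ and
\[
(w_{N+1},a_{N+1},b_{N+1})=\Big(\kappa-\sum_{k=0}^Nw_k,\ 1,\ 5\Big).
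\]
The numbers $b_1,\dots,b_{N-1}$ will be chosen below.

Write $\omega_k=1-\sum_{i\le k}w_i=\prod_{i\le k}(1-g_i)$, with $\omega_{-1}=1$ and $s_{-1}=0$. Then
\[
\omega_ks_k-\omega_{k-1}s_{k-1}=\omega_{k-1}(d_k-g_ks_k)=w_ka_k.
\]
So the slopes $s_0,\dots,s_N$ satisfy \eqref{eq:slopes}, with indices starting at zero.

\medskip\noindent\textbf{Step 2: a family of habit paths.}
For small $y=(y_1,\dots,y_N)$, put $y_0=0$, $\tau_k=t_k-y_k/d_k$ and $u_k=\sum_{i\le k}y_i$. Then $0=\tau_0<\dots<\tau_N<1$. On $[0,1]$, define
\begin{equation}\label{eq:path}
Y(\tau)=\sum_{k=0}^Nd_k(\tau-\tau_k)^+=\max_{0\le i\le N}(s_i\tau-e_i+u_i),
\end{equation}
and set
\begin{equation}\label{eq:mk}
m_k=Y(\tau_k)+a_k\tau_k=m_k^*+u_k-\frac{y_k}{g_k}\quad(0\le k\le N),\qquad h=m_N+2.
\end{equation}
Define $m_{N+1}$ by \eqref{eq:m}. Since $0\le Y<2$ and $m_{N+1}\ge4$, type $N+1$ contributes nothing to \eqref{eq:Y}. By Lemma \ref{lem:broken}, \eqref{eq:Y} holds.

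For small $y$, we have $2<h<6$. Hence $h-a_k<0\le m_k$ for $k<N$. Also, $\max_\tau(Y(\tau)-a\tau)=0$ whenever $a\ge2$. It follows that \eqref{eq:m} holds for $k=0$ and $k=N$. The only equations left are
\begin{equation}\label{eq:left}
m_k=\max_{0\le\tau\le1}\big(Y(\tau)-a_k\tau+b_k\sqrt\tau\big),\qquad 1\le k<N.
\end{equation}

\medskip\noindent\textbf{Step 3: only two lines matter in each maximum.}
Fix $1\le k<N$, and write $a=a_k$, $m^*=m_k^*$ and $j=j(k)$. For $0\le i\le N$, let $A_i=(a-s_i)(m^*+e_i)>0$. For $b>0$,
\begin{equation}\label{eq:line}
\max_{\tau\ge0}\big(s_i\tau-e_i+u_i-a\tau+b\sqrt\tau\big)=m^*+u_i+\frac{b^2/4-A_i}{a-s_i},
\end{equation}
and the maximizer is $b^2/(4(a-s_i)^2)$.

For $1\le i\le N$, let $E_i=(a-s_i)t_i-e_{i-1}$. Direct calculation gives
\begin{align*}
A_i-A_{i-1}&=d_i(E_i-m^*),&&1\le i\le N,\\
E_{i+1}-E_i&=(a-s_{i+1})(d_i-d_{i+1})-(d_i+d_{i+1})t_i>0,&&1\le i<N.
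\end{align*}
The last inequality uses $a-s_{i+1}>4$ and $d_{i+1}\le d_i/2$. Definition \eqref{eq:a} says exactly that $E_j=m^*$. Therefore $A_{j-1}=A_j<A_i$ for every $i\notin\{j-1,j\}$.

At $y=0$ and $b^2=4A_j$, the value \eqref{eq:line} equals $m^*$ for $i\in\{j-1,j\}$ and is strictly smaller for all other $i$. For these two indices, the maximizers are at most
\[
\frac{A_j}{(a-s_j)^2}=\frac{m^*+e_j}{a-s_j}=t_j+\frac{d_jt_j}{a-s_j}<1.
\]
The strict inequalities persist under small changes of $y$ and $b$. For a small real number $q_k$, choose $b_k>0$ by
\begin{equation}\label{eq:b}
\frac{b_k^2}4=A_j+\frac{(a-s_{j-1})(a-s_j)}{d_j}\,q_k.
\end{equation}
By \eqref{eq:path} and \eqref{eq:line}, the right side of \eqref{eq:left} then equals
\[
m^*+u_{j-1}+\frac{a-s_j}{d_j}q_k+(y_j+q_k)^+.
\]
In view of \eqref{eq:mk}, for all sufficiently small $(y,q)$, the equations \eqref{eq:left} are equivalent to
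\begin{equation}\label{eq:rec}
y_k=-g_k\Big[(y_{j(k)}+q_k)^++\mathbf 1_{\{k\text{ odd}\}}\,y_{k+1}+\frac{a_k-s_{j(k)}}{d_{j(k)}}q_k\Big],\qquad 1\le k<N.
\end{equation}
Given $q$ and $y_N$, these equations determine $y_{N-1},\dots,y_1$ in turn. They are positively homogeneous in $(y,q)$.

\medskip\noindent\textbf{Step 4: the tent maps.}
We first solve \eqref{eq:rec} without regard to smallness. We construct constants $\hat q_k$ and continuous functions $\xi_k$ on $[0,1]$ such that $(y,q)=(\xi(x),\hat q)$ solves \eqref{eq:rec} for every $x$. Let $R_k=\max\xi_k-\min\xi_k$, and start with $\xi_N(x)=x$.

Suppose that $j\ge3$ is odd and that $\xi_j$ has range $[\ell,\ell+R_j]$, with $R_j>0$. Write $g=g_{j-1}$, and choose
\[
\hat q_{j-1}=-\ell,\qquad \hat q_{j-2}=-\ell-(1-g)R_j.
\]
Then \eqref{eq:rec} gives
\[
\xi_{j-1}=\text{const}-g(\xi_j-\ell),\qquad \xi_{j-2}=\text{const}+g_{j-2}f(\xi_j-\ell),
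\]
where $f(v)=gv-(v-(1-g)R_j)^+$. On $[0,R_j]$, the function $f$ increases from $0$ to $g(1-g)R_j$ and then decreases to $0$. Each monotone passage of $\xi_j$ through its range thus produces two such passages of $\xi_{j-2}$. After $r$ repetitions, there are points
\[
0=x^{(0)}<x^{(1)}<\dots<x^{(2^r)}=1
\]
at which $\xi_1$ alternately takes its minimum and its maximum.

Moreover, $R_{j-1}=g_{j-1}R_j$ and $R_{j-2}=g_{j-2}(1-g_{j-1})R_{j-1}$. Thus $R_k\ge g_kR_{k+1}/2$ for $1\le k<N$, and \eqref{eq:small} gives $d_kR_k\ge4d_{k+1}R_{k+1}$. In particular,
\begin{equation}\label{eq:dom}
\sum_{k=2}^Nd_kR_k\le\frac13d_1R_1.
\end{equation}

\medskip\noindent\textbf{Step 5: counting equilibria.}
For small $\lambda>0$, complete the design by taking $q=\lambda\hat q$ in \eqref{eq:b}. This design does not depend on $x$. By homogeneity and Steps 2 and 3, $y=\lambda\xi(x)$ gives a solution of \eqref{eq:Y}--\eqref{eq:m} for every $x\in[0,1]$, with $h=h(x)$ defined in \eqref{eq:mk}.

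Different values of $x$ give different last kinks $\tau_N$, and hence different paths $Y$. The uniqueness in Lemma \ref{lem:limit} shows that the continuous function $x\mapsto h(x)$ is injective. It is therefore strictly monotone.

Integrating \eqref{eq:path} gives, uniformly in $x$,
\[
I(h(x))=\frac12\sum_{k=0}^Nd_k\Big(d_k+\frac{y_k}{d_k}\Big)^2
=\frac12\sum_{k=0}^Nd_k^3+\lambda\sum_{k=1}^Nd_k\xi_k(x)+O(\lambda^2).
\]
By \eqref{eq:dom}, the value of $\sum_kd_k\xi_k$ at any maximum point of $\xi_1$ exceeds its value at any minimum point by at least $\frac23d_1R_1$. Fix $\lambda$ small enough. Then the $2^r+1$ numbers $I(h(x^{(i)}))$ lie alternately strictly below and strictly above a nondegenerate compact interval in $(0,\infty)$.

Apply Lemma \ref{lem:limit} at these finitely many points. For small $\varepsilon$, the numbers $\Psi_\varepsilon(h(x^{(i)}))$ lie alternately below and above a nonempty open interval in $(0,\infty)$. For every $x_0$ in that interval, \eqref{eq:root} has a root strictly between each two consecutive points $h(x^{(i)})$. This gives $2^r$ distinct equilibria with $N+2=2r+3$ types.
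\end{proof}

\begin{remark}
The examples are not calibrated. Their horizons are very long. In part (ii), the type frequencies are very unequal and the equilibria are close in relative terms. Some lower bound on the horizon is unavoidable: by \eqref{eq:criterion}, multiplicity requires $T>(1-\theta)/(\rho(1-\rho)\theta)$.
\end{remark}

\section{Approximate Nash Equilibrium in $n$-agent Games}\label{sec:nash}
Fix any mean field equilibrium, with corresponding solution $(L,c,Z)$ of \eqref{eq:A}--\eqref{eq:C}. The weights $\theta_k$ may again differ, and $\rho\in[0,1]$. For an agent $i$ of type $k$, let
\begin{equation}\label{eq:cand}
\zeta^i_t=c_k+\eta_kt+\nu_kW^i_t,\qquad D^{*,i}_t=(\varphi_kZ_t+\zeta^i_t)^+,
\end{equation}
and let $\Pi^{*,i}$ be given by \eqref{eq:control} with $\zeta=\zeta^i$.

\begin{theorem}\label{thm:nash}
Under Assumption \ref{ass}, there is a constant $C_0$, depending on the game and the equilibrium but not on $n\ge2$, with the following property. At the profile $(\Pi^{*,i},D^{*,i})_{i=1}^n$, no agent can gain more than $C_0n^{-1/2}$ by changing to another control admissible in the sense of Definition \ref{def:adm}.
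\end{theorem}

This is the order obtained for the unconstrained game in \citet[Theorem 4.2]{LZ}. We do not need the exponential moment bounds imposed on deviations in their Assumption 5.

Let $\bar\theta_n=\frac1n\sum_j\theta_{k(j)}$. For any admissible profile, put
\[
V^i=x_0+\int_0^T\Pi^i_t(\mu_{k(i)}dt+\sigma_{k(i)}dW^i_t)-\int_0^TD^i_tdt.
\]
Solving \eqref{eq:habit}, we have
\begin{align}
\overline Z^n_t&=z_0e^{-\delta(1-\rho\bar\theta_n)t}+\int_0^t\delta e^{-\delta(1-\rho\bar\theta_n)(t-s)}\frac1n\sum_jD^j_s\,ds,\label{eq:Zn}\\
L^n&:=\rho\int_0^T\overline Z^n_tdt+\overline X^n_T=\rho(1-\bar\theta_n)\int_0^T\overline Z^n_tdt+\frac1n\sum_jV^j.\label{eq:Ln}
\end{align}
The arguments of the two utilities in $J_i$ are $D^i_t-\varphi_{k(i)}\overline Z^n_t$ and $V^i-\theta_{k(i)}L^n$. We mark quantities under the candidate profile by a star. Lemma \ref{lem:best} gives $V^{*,i}=\theta_{k(i)}L+\zeta^i_T$.

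\begin{lemma}\label{lem:conc}
For every $p>0$, the expectations
\[
\E e^{p\sqrt n|\overline Z^{*,n}_t-Z_t|}\qquad\text{and}\qquad\E e^{p\sqrt n|L^{*,n}-L|}
\]
are bounded uniformly in $n$ and $t\in[0,T]$.
\end{lemma}
\begin{proof}
If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\E e^{u(f-\E f)}\le e^{u^2\ell^2/2}$ for all real $u$; see \citet[Theorem 5.5]{BLM}. The averages $\frac1n\sum_jD^{*,j}_t$ and $\frac1n\sum_jV^{*,j}$ are such functions, with $\ell\le\sqrt{T/n}\max_k\nu_k$. By Assumption \ref{ass}, their means differ by $O(n^{-1/2})$, uniformly in $t$, from
\[
\sum_kF_kB(\varphi_kZ_t+c_k+\eta_kt,\nu_k\sqrt t)\qquad\text{and}\qquad\sum_kF_k(\theta_kL+c_k+\eta_kT).
\]
Also, $\bar\theta_n-\bar\theta=O(n^{-1/2})$. Substituting these three limits in \eqref{eq:Zn}--\eqref{eq:Ln} produces $Z$ and $L$, by \eqref{eq:A} and \eqref{eq:C}. The claim follows from Jensen's inequality for the time integrals and H\"older's inequality.
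\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
Fix an agent $i$, and omit her index and that of her type. Put $y_t=D^*_t-\varphi Z_t$, and let
\[
J^\infty=\E\Big[\int_0^TU(y_t)dt+U(\zeta_T)\Big].
\]
We have $U(y-v)=U(y)e^{v/\beta}$ and $|e^v-1|\le|v|e^{|v|}$. Moreover, $|U(y_t)|\le|U(\zeta_t)|$ is bounded in $L^2$. Lemma \ref{lem:conc} and the Cauchy--Schwarz inequality show that the candidate payoff is $J^\infty+O(n^{-1/2})$.

Now let the agent deviate to $(\Pi,D)$, with associated variable $V$. Let $Z^-$ and $L^-$ be given by \eqref{eq:Zn} and the last expression in \eqref{eq:Ln}, using the candidate controls of the others and replacing $D^i$ and $V^i$ by zero. They do not depend on the deviation, and Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:minus}
\sup_t\|Z^-_t-Z_t\|_{L^2}+\|L^--L\|_{L^2}=O(n^{-1/2}).
\end{equation}
Since $D\ge0$, we have $\overline Z^n\ge Z^-$ and $L^n\ge L^-+V/n$. With $\alpha=1-\theta/n\ge1/2$, the deviation payoff is therefore at most
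\[
\E\Big[\int_0^TU(D_t-\varphi Z^-_t)dt+U(\alpha V-\theta L^-)\Big].
\]

In the notation of Lemma \ref{lem:best}, $U'(y_t)\le\chi\cE_t$, with equality when $D^*_t>0$. Concavity and $D_t\ge0$ give
\[
U(D_t-\varphi Z_t^-)\le U(y_t)+\chi\cE_t(D_t-D_t^*)+\chi\cE_t|Z_t-Z_t^-|.
\]
The tangent to $U$ at $\zeta_T+\beta\log\alpha$ gives
\[
U(\alpha V-\theta L^-)\le\frac{U(\zeta_T)}\alpha+\chi\cE_T(V-V^*)+\frac{\chi\cE_T}\alpha\Big(\theta(L-L^-)-\frac{\theta V^*}n-\beta\log\alpha\Big).
\]
Identity \eqref{eq:budget}, applied to $(\Pi,D)$ and $(\Pi^*,D^*)$, shows that
\[
\E\Big[\int_0^T\cE_t(D_t-D^*_t)dt+\cE_T(V-V^*)\Big]=0.
\]
All remaining terms are the same for every deviation. By \eqref{eq:minus}, their total expectation is $J^\infty+O(n^{-1/2})$. There are finitely many types, so the constants can be chosen uniformly in $i$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:end}
In the exponential utility game of \cite{LZ}, existence and approximate Nash equilibria extend to every floor $\rho\in[0,1]$. Uniqueness extends to nonnegative consumption and to the addictive constraint. Between these two cases, unless all competition weights equal one, the number of equilibria can grow exponentially with the number of types.

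We do not know whether $2^{O(K)}$ is also an upper bound, or whether a fixed number of types can produce arbitrarily many equilibria. Condition \eqref{eq:criterion} gives a lower bound on the shortest horizon that allows multiplicity, but we have not determined that horizon. Finally, the scalar reduction uses deterministic benchmarks, and we have not treated the constrained game with common noise.

\appendix
\section{Proof of Lemma \ref{lem:limit}}\label{app}
\textbf{Uniqueness.}
Let $(Y,m)$ and $(\tilde Y,\tilde m)$ solve \eqref{eq:Y}--\eqref{eq:m} for the same $h$. Put $M_+=\max(\tilde Y-Y)^+$, $M_-=\max(Y-\tilde Y)^+$ and $\Delta_k=\tilde m_k-m_k$. By \eqref{eq:m}, $-M_-\le\Delta_k\le M_+$. Then \eqref{eq:Y} gives
\[
M_+\le\sum_kw_k(M_+-\Delta_k),\qquad M_-\le\sum_kw_k(M_-+\Delta_k).
\]
Adding these inequalities yields $M_++M_-\le\kappa(M_++M_-)$. Hence the solutions coincide. Existence will follow from the convergence argument.

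\medskip\noindent\textbf{Rescaling.}
Let $(c,Z)$ solve \eqref{eq:A}--\eqref{eq:B} for the data \eqref{eq:scaling} and the given $h$. Put
\[
m_k^\varepsilon=-c_k,\qquad Y^\varepsilon(\tau)=\varphi Z_{T\tau},\qquad v_k=\varepsilon(b_k+\varepsilon),\qquad\Lambda=\delta(1-\rho\theta)T.
\]
Then $Y^\varepsilon(0)=\varphi\varepsilon$, and
\begin{align}
\frac{dY^\varepsilon}{d\tau}&=\Lambda\Big(\sum_kw_kB(Y^\varepsilon+a_k\tau-m_k^\varepsilon,v_k\sqrt\tau)-Y^\varepsilon\Big),\label{eq:Ye}\\
m_k^\varepsilon&=h-a_k+T\int_0^1B(Y^\varepsilon-a_k\tau-m_k^\varepsilon,v_k\sqrt\tau)\,d\tau.\label{eq:me}
\end{align}

\medskip\noindent\textbf{Two Gaussian estimates.}
Fix $\gamma>0$, and let $0<\tau\le1$. For $y\le0$ and $v>0$, we have $B(y,v)\le ve^{-y^2/(2v^2)}$. Thus, if $y\le-b_k\sqrt\tau-\gamma$ and $\varepsilon\le\gamma$,
\begin{equation}\label{eq:G1}
TB(y,v_k\sqrt\tau)\le v_k\exp\Big(\frac1{2\varepsilon^2}-\frac{(b_k+\gamma)^2}{2\varepsilon^2(b_k+\varepsilon)^2}\Big)\le v_k\longrightarrow0.
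\end{equation}
If instead $y\ge-b_k\sqrt\tau+2\gamma$, then
\begin{equation}\label{eq:G2}
TB(y,v_k\sqrt\tau)\ge\gamma T\,\mathbb P(v_kG\ge b_k-\gamma)\longrightarrow\infty.
\end{equation}
To see the last limit, choose $q\in(0,1)$, independent of $\varepsilon$, such that $(b_k-\gamma)/v_k\le q/\varepsilon$. Then use $\log\mathbb P(G\ge q/\varepsilon)\sim-q^2/(2\varepsilon^2)$.

\medskip\noindent\textbf{Uniform bounds.}
Let $\varepsilon\le1$. By \eqref{eq:me}, $m_k^\varepsilon\ge h-a_k$. Since $Y^\varepsilon\ge0$, the right side of \eqref{eq:Ye} is at most $\Lambda(C_1-(1-\kappa)Y^\varepsilon)$, with $C_1$ independent of $\varepsilon$. Hence $Y^\varepsilon\le C_2$ for another such constant. If $m_k^\varepsilon\ge C_2+b_k+1$, then \eqref{eq:G1} with $\gamma=1$ and \eqref{eq:me} give $m_k^\varepsilon\le h-a_k+v_k$. So $m^\varepsilon$ is bounded as well.

\medskip\noindent\textbf{Passage to the limit.}
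Take a sequence $\varepsilon\downarrow0$ along which $m^\varepsilon\to m$. For this $m$, the right side of \eqref{eq:Y} is a $\kappa$-contraction in $Y(\tau)$ and is Lipschitz in $\tau$. Thus \eqref{eq:Y} defines a nonnegative Lipschitz function $Y$.

Let $f=Y^\varepsilon-Y$. Subtract \eqref{eq:Y} from the bracket in \eqref{eq:Ye}, and use $0\le B(y,v)-y^+\le v$. Almost everywhere,
\[
f'=-\Lambda p_\varepsilon f+r_\varepsilon,\qquad 1-\kappa\le p_\varepsilon\le1,\qquad
|r_\varepsilon|\le\Lambda\sum_kw_k\big(v_k+|m_k^\varepsilon-m_k|\big)+\operatorname{Lip}(Y).
\]
Since $\Lambda\to\infty$, variation of constants gives
\[
f(\tau)=f(0)\exp\Big(-\Lambda\int_0^\tau p_\varepsilon(s)ds\Big)+o(1)
\]
uniformly on $[0,1]$. Here $f(0)$ is bounded and $f(0)\le\varphi\varepsilon$. Consequently, $Y^\varepsilon\le Y+o(1)$ uniformly on $[0,1]$, and $Y^\varepsilon\to Y$ uniformly on compact subsets of $(0,1]$.

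Put $\hat m_k=\max_{[0,1]}(Y(\tau)-a_k\tau+b_k\sqrt\tau)$. If $m_k<\hat m_k$, then for some $\gamma>0$, \eqref{eq:G2} applies to the integrand in \eqref{eq:me} on a fixed interval of positive length in $(0,1]$. This contradicts the boundedness of $m^\varepsilon$. If $m_k>\hat m_k$, then \eqref{eq:G1} applies on all of $(0,1]$, and \eqref{eq:me} gives $m_k=h-a_k$. Since always $m_k\ge h-a_k$, we conclude that $m_k=\max\{h-a_k,\hat m_k\}$.

Thus $(Y,m)$ solves \eqref{eq:Y}--\eqref{eq:m}. By uniqueness, the limit does not depend on the sequence. Finally,
\[
\Psi_\varepsilon(h)=\frac{\rho T}{1-\rho}\int_0^1Y^\varepsilon(\tau)d\tau+\frac\theta{1-\theta}\sum_kF_k(a_k-m_k^\varepsilon)-h.
\]
The last two terms are bounded. Dividing by $T$ and using dominated convergence completes the proof. \qed

\end{document}
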